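\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\diag}{diag}

\title{Weighted $L^2$ Convergence of Value Iteration\\
Through Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value Iteration is a basic method for solving Markov Decision Processes (MDPs).
Mustafin, Colla, Olshevsky and Paschalidis measured its error in an $L^2$ norm
weighted by an absolute probability sequence, and showed that the distance to
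consensus shrinks by more than discounting alone explains. We give a short proof
of their theorem: the weights cannot vanish, and Jensen's inequality is strict
in at least one row of the update matrix. The proof needs no Laplacian, variance
identity or path estimate.
\end{abstract}

\section{Introduction}

Value Iteration \citep{bellman} solves a discounted MDP by repeated application
of the Bellman update, and its convergence in the infinity norm is classical
\citep{howard}. When the optimal policy is unique and mixes the states, the
error approaches a constant vector faster than the classical bound suggests.
This was shown for the span seminorm by \citet{mop}, and studied further by
\citet{msb} and \citet{lee}. \citet{source} obtained a one-step version in a
weighted $L^2$ norm. They expand the decrease of the norm as a triple sum, using
two lemmas based on Laplacian matrices, and then estimate that sum from below.
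The same identity appears in the consensus literature
\citep[Theorem~3]{touri}. \citet[Lemmas~2--4 and Theorem~2]{nedic} combine it
with a path estimate to obtain a rate, assuming uniform lower bounds on the
weights and on certain matrix entries.

In this note, we prove the theorem of \citet{source} without computing or
estimating the decrease. The closest earlier argument is that of
\citet[Theorem~2]{touri}, who use Jensen's inequality to show that the norm does
not increase. We observe that a single edge of the graph makes their inequality
strict, once a counting argument has excluded zero weights. Both steps have
classical counterparts. The counting is the usual way to show that an
irreducible matrix with positive diagonal is primitive \citep[see][]{seneta},
and the strictness is an instance of the fact that an indecomposable joint
distribution has maximal correlation below one \citep{witsenhausen,ahlswede}.
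Our contribution is that these two steps, each proved below in a few lines, give
the whole theorem.

\section{Mathematical setting}

Consider an MDP with states $1,\dots,n$, where $n\ge2$, finitely many actions,
and discount factor $\gamma\in(0,1)$. In state $s$, action $a$ earns $r(s,a)$,
and the row vector $P_{s,a}$ is the distribution of the next state. Square
brackets denote entries of vectors and matrices. Given $V_0\in\mathbb{R}^n$ and
a learning rate $\alpha\in(0,1)$, Value Iteration computes
\begin{equation}\label{eq:vi}
V_{t+1}[s]=(1-\alpha)V_t[s]+\alpha\max_a\bigl(r(s,a)+\gamma P_{s,a}V_t\bigr).
\end{equation}
We put $\gamma_\alpha=1-\alpha+\alpha\gamma\in(0,1)$.

Let $V^*$ be the optimal value vector, and define the gap of an action by
\[
g(s,a)=V^*[s]-r(s,a)-\gamma P_{s,a}V^*.
\]
The Bellman optimality conditions \citep[Chapter~6]{puterman} state that
$g\ge0$, and that a deterministic policy $\pi$ is optimal if and only if
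$g(s,\pi(s))=0$ for all $s$.

\begin{assumption}\label{as:main}
There is exactly one optimal deterministic policy $\pi^*$, and its transition
matrix $P^*$ is irreducible.
\end{assumption}

Under this assumption, $g(s,a)>0$ whenever $a\ne\pi^*(s)$. \citet{source} also
assume aperiodicity, which we do not need.

\section{Our Approach}

We keep the framework of \citet{source}, in which the error $e_t=V_t-V^*$ evolves
according to
\begin{equation}\label{eq:dyn}
e_{t+1}=\gamma_\alpha M_te_t
\end{equation}
for row-stochastic matrices $M_t$. The theorem takes these matrices as given; we
construct them in the proof of its corollary. The graph of $M_t$ has an edge
$i\to j$ whenever $M_t[i,j]>0$.

\begin{definition}
Probability vectors $\{p_t\}_{t\ge0}$ form an \emph{absolute probability
sequence} for $\{M_t\}_{t\ge0}$ if
\begin{equation}\label{eq:aps}
p_{t+1}^TM_t=p_t^T\qquad\text{for all }t\ge0.
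\end{equation}
\end{definition}

Every sequence of $n\times n$ row-stochastic matrices has one
\citep{kolmogorov,blackwell}. We write
\[
\|x\|_{p_t}^2=\sum_i p_t[i]\,x[i]^2,\qquad
c_t=p_t^Te_t,\qquad \Delta_t=e_t-c_t\one .
\]
Thus $p_t^T\Delta_t=0$, and $\Delta_t=0$ exactly when $e_t$ is at consensus,
that is, constant.

Our only tool is Jensen's inequality for the square. For a probability
vector $w$,
\begin{equation}\label{eq:jensen}
\Bigl(\sum_j w[j]\,x[j]\Bigr)^2\le\sum_j w[j]\,x[j]^2,
\end{equation}
and the inequality is strict if $w$ gives positive weight to two different
values of $x$.

\section{Main result}

\begin{theorem}\label{thm:main}
Let $\{M_t\}_{t\ge0}$ be row-stochastic matrices with positive diagonals and
strongly connected graphs. Let $\{p_t\}$ be any absolute probability sequence
for them, and let $\{e_t\}$ satisfy \eqref{eq:dyn}. Then for every $t\ge0$ there
is $R_t\in(0,1]$ such that
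\begin{equation}\label{eq:main}
\|\Delta_{t+1}\|_{p_{t+1}}^2=\gamma_\alpha^2(1-R_t)\,\|\Delta_t\|_{p_t}^2 .
\end{equation}
\end{theorem}

This contains Theorem~4.1 of \citet{source}, where the diagonal entries are at
least $1-\alpha$ and $\Delta_t\ne0$. Because \eqref{eq:main} is an equality, our
$R_t$ is the largest constant for which their inequality holds. We also recover
their Corollary~4.2.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{as:main}, the errors of \eqref{eq:vi} satisfy
\eqref{eq:dyn} for row-stochastic matrices $M_t$ with strongly connected graphs
and diagonal entries at least $1-\alpha$. For any absolute probability sequence
of these matrices and any $T\ge1$,
\begin{equation}\label{eq:cor}
\|\Delta_T\|_{p_T}^2\le\bigl(\gamma_\alpha^2(1-\lambda)\bigr)^T
\|\Delta_0\|_{p_0}^2,
\end{equation}
where $\lambda=\min_{t<T}R_t>0$.
\end{corollary}

\section{Proofs}

We first check that the weights are positive, a fact that \citet{source} use
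without proof.

\begin{lemma}\label{lem:pos}
Under the hypotheses of Theorem~\ref{thm:main}, $p_t[i]>0$ for all $t$ and $i$.
\end{lemma}

\begin{proof}
Let $Z_t=\{j:p_t[j]=0\}$, a proper subset of the states, and suppose that
$Z_t\neq\emptyset$. Since $p_t[j]\ge p_{t+1}[i]M_t[i,j]$, every edge of $M_t$
that ends in $Z_t$ starts in $Z_{t+1}$. Each state of $Z_t$ has a loop, and some
edge enters $Z_t$ from outside, so $Z_t\subsetneq Z_{t+1}$. Repeating this gives
$Z_t\subsetneq Z_{t+1}\subsetneq Z_{t+2}\subsetneq\cdots$, which is impossible
with finitely many states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:dyn} and \eqref{eq:aps}, $c_{t+1}=\gamma_\alpha c_t$. As
$M_t\one=\one$, it follows that $\Delta_{t+1}=\gamma_\alpha M_t\Delta_t$. If
$\Delta_t=0$, take $R_t=1$. Otherwise $\Delta_t$ is not constant, so by
connectivity some edge $k\to l$ has $\Delta_t[k]\ne\Delta_t[l]$. Apply
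\eqref{eq:jensen} to each row of $M_t$. It is strict in row $k$, because
$M_t[k,k]$ and $M_t[k,l]$ are positive, and $p_{t+1}[k]>0$ by
Lemma~\ref{lem:pos}. Hence
\begin{equation}\label{eq:strict}
\|M_t\Delta_t\|_{p_{t+1}}^2
<\sum_i p_{t+1}[i]\sum_j M_t[i,j]\,\Delta_t[j]^2
=\|\Delta_t\|_{p_t}^2,
\end{equation}
where the equality is \eqref{eq:aps}. Take
$R_t=1-\|M_t\Delta_t\|_{p_{t+1}}^2/\|\Delta_t\|_{p_t}^2$.
\end{proof}

The lemma is the only step that looks beyond time $t+1$, and such a step cannot
be avoided. On a cycle of four states, let $(M_tx)[i]=(x[i]+x[i+1])/2$ and
$p_{t+1}=(\frac12,0,\frac12,0)^T$, so that $p_t$ is uniform. Every hypothesis
holds for this one step, yet for $\Delta_t=(1,1,-1,-1)^T$ both norms in
\eqref{eq:strict} equal $1$.

For the corollary we must construct $M_t$. We interpolate between the greedy and
the optimal action, as in \citet{mop}.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
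Subtracting $V^*[s]$ from \eqref{eq:vi} gives
\[
e_{t+1}[s]=(1-\alpha)e_t[s]+\alpha\max_a\bigl(\gamma P_{s,a}e_t-g(s,a)\bigr).
\]
Let $a$ attain the maximum and let $a^*=\pi^*(s)$. If $a=a^*$, put $d_t[s]=1$.
Otherwise, comparing $a$ with $a^*$ gives
$\gamma(P_{s,a}-P_{s,a^*})e_t\ge g(s,a)>0$, and we put
\begin{equation}\label{eq:d}
d_t[s]=\frac{g(s,a)}{\gamma(P_{s,a}-P_{s,a^*})e_t}\in(0,1].
\end{equation}
Let $Q_t$ be the row-stochastic matrix whose row $s$ is
$d_t[s]P_{s,a^*}+(1-d_t[s])P_{s,a}$. In both cases the maximum equals
$\gamma(Q_te_t)[s]$, so \eqref{eq:dyn} holds with the row-stochastic matrix
$M_t=((1-\alpha)I+\alpha\gamma Q_t)/\gamma_\alpha$. Since $\gamma_\alpha<1$,
\begin{equation}\label{eq:entries}
M_t[s,s]\ge1-\alpha,\qquad M_t[s,j]\ge\alpha\gamma\,d_t[s]\,P^*[s,j].
\end{equation}
The graph of $M_t$ therefore contains that of $P^*$ and is strongly connected.
Applying Theorem~\ref{thm:main} for $t=0,\dots,T-1$ gives \eqref{eq:cor}.
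\end{proof}

\section{Characterization of the convergence rate}

The theorem and its corollary are now proved. This section, on which they do not
depend, shows that the shorter argument loses no information about the size of
$R_t$.

Put $\Pi_t=\diag(p_t)$ and
\[
L_t=\Pi_t-M_t^T\Pi_{t+1}M_t,\qquad \tilde L_t=\Pi_t^{-1/2}L_t\Pi_t^{-1/2}.
\]
For $\Delta_t\ne0$, our definition reads
$R_t=\Delta_t^TL_t\Delta_t/\Delta_t^T\Pi_t\Delta_t$. This is the Rayleigh
quotient of \citet[Section~6]{source}, and the next lemma recovers their bounds
on it. Here $\lambda_2$ is the second smallest eigenvalue.

\begin{lemma}
Under the hypotheses of Theorem~\ref{thm:main}, if $\Delta_t\ne0$ and
$p_{\max}=\max_ip_t[i]$, then
\[
R_t\ge\lambda_2(\tilde L_t)\ge\lambda_2(L_t)/p_{\max}>0 .
\]
\end{lemma}

\begin{proof}
We have $L_t\one=0$, and \eqref{eq:strict} holds with any non-constant vector in
place of $\Delta_t$. So the symmetric matrix $L_t$ is positive semidefinite with
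kernel spanned by $\one$. Hence $\lambda_2(L_t)>0$, and $\lambda_2(\tilde L_t)$
is the minimum of $x^TL_tx/\|x\|_{p_t}^2$ over $x\ne0$ with $p_t^Tx=0$. This
gives the first inequality. For such an $x$, let $b$ be the arithmetic mean of
its entries and $z=x-b\one$. The second inequality follows from
\[
x^TL_tx=z^TL_tz\ge\lambda_2(L_t)\|z\|_2^2,\qquad
p_{\max}\|z\|_2^2\ge\|z\|_{p_t}^2=\|x\|_{p_t}^2+b^2. \qedhere
\]
\end{proof}

For Value Iteration, $\lambda$ can also be chosen independently of $T$. We obtain
this by combining the gap estimate of \citet{mop} with the path argument of
\citet[Lemma~3]{nedic}. Write $\spn(x)=\max_ix[i]-\min_ix[i]$. Let $\delta$ be
the smallest positive gap ($\delta=\infty$ if there is none), and let $\rho$ be
the smallest positive entry of $P^*$.

\begin{lemma}
Let $M_t$ be the matrices constructed for Corollary~\ref{cor:main}, suppose that
$\spn(e_0)>0$, and put
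\[
\theta=\min\{1,\delta/\spn(e_0)\},\qquad
\epsilon=\min\{1-\alpha,\ \alpha\gamma\theta\rho\}.
\]
Then $R_t\ge\epsilon^n/(2n)$ for all $t$. In particular, \eqref{eq:cor} holds
for all $T$ with $\lambda=\epsilon^n/(2n)$.
\end{lemma}

\begin{proof}
The denominator in \eqref{eq:d} is at most $\spn(e_t)$, and
$\spn(e_t)\le\spn(e_0)$ by \eqref{eq:dyn}, so $d_t[s]\ge\theta$. By
\eqref{eq:entries}, $M_t[i,j]\ge\epsilon$ whenever $i=j$ or $P^*[i,j]>0$. Every
state reaches every state in exactly $n-1$ such steps, so all entries of
$p_{t+1}^T=p_{t+n}^TM_{t+n-1}\cdots M_{t+1}$ are at least $\epsilon^{n-1}$.

We may assume $x=\Delta_t\ne0$. In row $i$, the two sides of \eqref{eq:jensen}
differ by $\sum_kM_t[i,k]\,(x[k]-(M_tx)[i])^2$. If $j\ne i$ and $P^*[i,j]>0$,
the terms $k=i$ and $k=j$ add up to at least $\frac\epsilon2(x[i]-x[j])^2$. Take
a simple path $i_0,\dots,i_\ell$ in the graph of $P^*$ from a largest entry of
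$x$ to a smallest one. Summing over the rows $i_0,\dots,i_{\ell-1}$ and using the
Cauchy--Schwarz inequality,
\[
R_t\|x\|_{p_t}^2
\ge\frac{\epsilon^n}{2}\sum_{h=0}^{\ell-1}\bigl(x[i_h]-x[i_{h+1}]\bigr)^2
\ge\frac{\epsilon^n}{2n}\spn(x)^2
\ge\frac{\epsilon^n}{2n}\|x\|_{p_t}^2 .
\]
The last step holds because $p_t^Tx=0$ forces $|x[i]|\le\spn(x)$ for every $i$.
\end{proof}

\section{Conclusion}

The weighted $L^2$ contraction theorem for Value Iteration follows from the
positivity of the absolute probability sequence and one strict instance of
Jensen's inequality. The argument does not rely on any quadratic identity.
Replacing the square by $|\cdot|^q$ therefore proves Theorem~\ref{thm:main} in
every weighted $L^q$ norm with $1<q<\infty$, with $q$-th powers in place of
squares in \eqref{eq:main}.

\end{document}
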